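# Compatibility, partitions and a lower bound for local propagation

Claude

*Autonomous unpublished manuscript*

**Abstract** Join tree propagation decides whether sets of desirable gambles avoid partial loss using tables with $d^{k+1}$ entries, where $d$ is the number of values of each variable and $k$ is the treewidth. We consider any connected structure in which each variable occurs in at least two and at most $\delta<d$ assessments, and prove that a local propagation method that detects every partial loss needs tables with at least $(d-\delta+1)^{k+1}$ entries. This holds even if the method may use arbitrary partitions of the possibility space and any number of messages. For coherent lower previsions and sure loss, we obtain the same bound when the number of rounds is fixed in advance, and its square root otherwise.

## 1 Introduction

The subject of this paper is the cost of checking, by local computations, that several belief assessments fit into one joint model. For probabilities and for relations, the running intersection property (RIP) is the condition under which pairwise agreement suffices [1,2]. Miranda and Zaffalon [3,4] carried this result over to sets of desirable gambles. They also showed that assessments on arbitrary sets of variables can be checked by propagation in a join tree. The gambles handled in that procedure are tables whose size is exponential in the treewidth, and we ask whether smaller tables would do.

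Much is known when the tables are indexed by sets of variables. Jensen and Jensen [5] argued that local propagation of probabilities involves a hidden triangulation. For relations, Atserias, Bulatov and Dalmau [6] determined the power of $k$-consistency in terms of treewidth, and Greco and Scarcello [7] did the same for arbitrary families of sets of variables, in terms of the join trees that they cover.

However, local computation also makes sense on arbitrary *partitions* of the possibility space [8], and Kohlas, Casanova and Zaffalon [9] have developed the corresponding operations for desirable gambles. This allows us to merge states, to exploit determinism, or to introduce auxiliary variables such as partial sums. The earlier lower bounds then no longer apply: partitions with four blocks detect every contradiction between relations, and precise probabilities that agree on all partitions with up to three blocks always have a joint (Proposition 2).

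We show that for desirable gambles this freedom gains almost nothing in the worst case, provided each variable has many more values than there are assessments containing it. For every fixed connected structure in which each variable is shared, the largest table of the best join tree is optimal up to a factor $1-O(1/d)$ (Theorem 1 and Corollary 1). The partitions may be chosen after seeing the assessments, and there is no limit on their number or on the work done inside each of them. In this the result differs from the $\Theta(d^{k+1})$ bound of Komarath, Pandey and Rahul [10], which concerns the total size of a monotone arithmetic circuit that must work for all inputs.

Our example is a real-valued analogue of Tseitin's parity systems [11]. Combining such systems with the duality theorem of Seymour and Thomas [12] is an idea from [6], and linear forms with many values have been used as a source of hardness by Part and Tzameret [13]. The two new steps are a choice of gambles that gives a sharp enough lower bound on the number of values of *every* linear combination, and a way of turning the example into one about lower previsions.

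Section 2 fixes the notation and the model of propagation. Section 3 proves the bound for sets of desirable gambles, and Section 4 treats coherent lower previsions. Section 5 discusses the scope of the results.

## 2 Preliminary concepts

### 2.1 Desirable gambles, lower previsions and partitions

Let $\mathcal X_1,\dots,\mathcal X_n$ be finite sets, with $d_v:=|\mathcal X_v|$, and let $\mathcal X^n$ be their product. We write $\mathcal L$ for the space of *gambles* (real functions) on $\mathcal X^n$, $\mathcal L^+$ for the non-negative non-zero gambles, and $\operatorname{posi}(\mathcal A)$ for the set of positive linear combinations of elements of $\mathcal A$. The expectation under the uniform distribution is denoted by $P_0$.

Given a partition $\mathcal B$ of $\mathcal X^n$, let $|\mathcal B|$ be its number of blocks and $\mathcal K_{\mathcal B}$ the space of gambles that are constant on each block. Such a gamble is a table with $|\mathcal B|$ entries. A particular case is the space $\mathcal K_S$ of gambles that depend only on the variables in $S\subseteq\{1,\dots,n\}$. A set $\mathcal D\subseteq\mathcal K_{\mathcal B}$ is *coherent relative to* $\mathcal K_{\mathcal B}$ if it includes $\mathcal L^+\cap\mathcal K_{\mathcal B}$, is closed under posi and does not contain $0$.

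We fix non-empty sets of variables $S_1,\dots,S_r$, called *scopes*, and put $\mathcal K_j:=\mathcal K_{S_j}$. By *assessments* we mean sets $\mathcal D_1,\dots,\mathcal D_r$, where $\mathcal D_j$ is coherent relative to $\mathcal K_j$. They are *pairwise compatible* if $\mathcal D_i\cap\mathcal K_j=\mathcal D_j\cap\mathcal K_i$ for all $i,j$. They *incur partial loss* if $\sum_{j\in J}f_j\le0$ for some non-empty $J$ and some $f_j\in\mathcal D_j$. This happens exactly when no coherent subset of $\mathcal L$ includes all of them.

A *coherent lower prevision* on $\mathcal K_{\mathcal B}$ is a superadditive, positively homogeneous functional $\underline P$ with $\underline P(f)\ge\min f$. Equivalently, it is the lower envelope of a non-empty closed convex set of probabilities [14]. We identify probabilities with their expectation operators.

### 2.2 Join trees and local propagation

A *join tree* is a tree of sets of variables, called cliques, such that every scope is included in a clique and the cliques containing any given variable form a subtree (RIP). For a vector $\mathbf a$ of positive integers, let
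$$w(\mathbf a):=\min_{T\text{ join tree}}\ \max_{C\in T}\ \prod_{v\in C}a_v .$$
Thus $w(\mathbf d)$ is the size of the largest table in the best join tree. Let $G$ be the graph that links two variables when they lie in a common scope. The join trees are the tree decompositions of $G$, so $w(a,\dots,a)=a^{k+1}$, where $k$ is the treewidth of $G$.

The next definition collects everything that can be inferred with tables of a given size.

**Definition 1.** The *$N$-local extension* $\mathcal E_N$ of $\mathcal D_1,\dots,\mathcal D_r$ is the smallest set of gambles that includes $\operatorname{posi}(\mathcal D_j\cup\mathcal L^+)$ for each $j$ and is closed under the following rules:

- (R1) from $f$, infer any $g\ge f$;
- (R2) from $f,g\in\mathcal K_{\mathcal B}$ with $|\mathcal B|\le N$, infer any element of $\operatorname{posi}\{f,g\}$.

We denote by $N^*$ the least $N$ such that $0\in\mathcal E_N$ for all assessments on the given scopes that incur partial loss.

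Rule (R2) covers the combination of information on one partition, and (R1) covers its transport to another one, marginalisation included. These are the operations of [3,9]. A procedure that applies them on partitions with at most $N$ blocks stays inside $\mathcal E_N$, whatever partitions and schedule it chooses. If it detects every partial loss, then $N\ge N^*$.

In these terms, the loss-detection part of [3, Proposition 3] reads as follows.

**Proposition 1.** $N^*\le w(\mathbf d)$.

*Proof.* Let $\sum_{j\in J}f_j\le0$ with $f_j\in\mathcal D_j$. Root an optimal join tree and assign each $f_j$ to a clique that includes $S_j$. From the leaves to the root, let each clique add its gambles and incoming messages, if there are any, and send on the maximum of the sum over the variables absent from its parent. These steps are instances of (R2) and (R1) with $N=w(\mathbf d)$. By RIP, a final maximisation at the root gives the constant $\max\sum_{j\in J}f_j\le0$, and (R1) gives $0$. ∎

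The usual counterexamples in the marginal problem use either precise local models or contradictory supports. Neither kind can give a useful lower bound on $N^*$:

**Proposition 2.**

*(a) Suppose that a probability $P_{\mathcal B}$ on $\mathcal K_{\mathcal B}$ is given for each $\mathcal B$ with $|\mathcal B|\le3$, and that any two of them agree on their common domain. Then they are the restrictions of one probability on $\mathcal X^n$.*

*(b) Let $A_1,\dots,A_r$ be events with empty intersection such that $\varepsilon-I_{A_j^c}\in\mathcal D_j$ for all $j$ and all $\varepsilon>0$. Then $0\in\mathcal E_4$.*

*Proof.* (a) Every event receives a well-defined value. These values are additive, because two disjoint events generate a partition with at most three blocks.

(b) Call $A$ certain if $\varepsilon-I_{A^c}\in\mathcal E_4$ for all $\varepsilon>0$. Two events $A,B$ generate a partition with at most four blocks, and $2\varepsilon-I_{A^c}-I_{B^c}\le2\varepsilon-I_{(A\cap B)^c}$. Hence certain events are closed under intersection. So $\emptyset$ is certain, and $\varepsilon=1$ gives $0\in\mathcal E_4$. ∎

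## 3 A lower bound for sets of desirable gambles

Let $J_v:=\{j:v\in S_j\}$ and $\delta_v:=|J_v|$. Unless stated otherwise, we assume from now on that

$$G\text{ is connected, and }2\le\delta_v<d_v\text{ for every }v.\tag{A}$$

Only the last inequality is a real restriction: components can be treated separately, and a variable that occurs in a single scope can be removed [3, Proposition 2]. We put
$$c_v:=d_v-\delta_v+1\ge2 .$$

**Theorem 1.** *Under (A), there are assessments $\mathcal D_1,\dots,\mathcal D_r$ that incur partial loss and satisfy $0\notin\mathcal E_N$ for every $N<w(\mathbf c)$. They are pairwise compatible if no scope is included in another. Consequently,*
$$w(\mathbf c)\le N^*\le w(\mathbf d).$$

The simplest case shows the idea.

*Example 1.* Take the scopes $\{1,2\},\{2,3\},\{1,3\}$, with $d\ge3$ values per variable, and gambles $h_v$ that depend only on the variable $v$. The gambles
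$$f_1=h_1-h_2,\qquad f_2=h_2-h_3,\qquad f_3=h_3-h_1$$
add up to zero, so they cannot all be desirable. A partition on which two of them can be combined makes $f_1+2f_2$ measurable. If the $h_v$ are generic, this gamble takes $d^3$ values. ♦

In general we must control all linear combinations, including those whose coefficients are chosen to make values coincide. For $\lambda\in\mathbb R^r$, let
$$W(\lambda):=\{v:\lambda_j\text{ is not constant over }j\in J_v\}.$$

**Lemma 1.** *There are integer-valued gambles $f_j\in\mathcal K_j$, $j=1,\dots,r$, such that:*

*(a) $\sum_jf_j=0$, $P_0(f_j)=0$, and $f_j$ depends on every variable in $S_j$;*

*(b) for every $\lambda\in\mathbb R^r$, the gamble $f_\lambda:=\sum_j\lambda_jf_j$ takes at least $\prod_{v\in W(\lambda)}c_v$ distinct values;*

*(c) the values of the $f_j$ have $O(r\log(r|\mathcal X^n|))$ binary digits.*

*Proof.* Fix an index $j_v\in J_v$ for each $v$. Consider parameters $\theta_{v,j,a}$, for $j\in J_v\setminus\{j_v\}$ and $a\in\mathcal X_v$, and put
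$$\theta_{v,j_v,a}:=-\sum_{j\in J_v\setminus\{j_v\}}\theta_{v,j,a},\qquad g_j(x):=\sum_{v\in S_j}\theta_{v,j,x_v}.$$
Then $g_j\in\mathcal K_j$ and $\sum_jg_j=0$. Moreover,
$$g_\lambda(x):=\sum_j\lambda_jg_j(x)=\sum_{v\in W(\lambda)}t_{v,x_v},\quad\text{where}\quad t_{v,a}:=\sum_{j\in J_v\setminus\{j_v\}}(\lambda_j-\lambda_{j_v})\,\theta_{v,j,a}.$$

*Step 1: generic parameters.* Let the parameters be real numbers that are algebraically independent over $\mathbb Q$, and fix any $\lambda$. For each $v\in W(\lambda)$ choose $i_v\in J_v$ with $\lambda_{i_v}\ne\lambda_{j_v}$. Given $A\subseteq W(\lambda)$, let $\rho(A)$ be the dimension of the $\mathbb Q$-linear span of $\{t_{v,a}:v\in A,\ a\in\mathcal X_v\}$. Consider the field generated over $\mathbb Q$ by:

- a basis of this span;
- the differences $\lambda_j-\lambda_{j_v}$, for $v\in A$ and $j\in J_v\setminus\{j_v\}$;
- the parameters $\theta_{v,j,a}$, for $v\in A$, $j\in J_v\setminus\{i_v,j_v\}$ and $a\in\mathcal X_v$.

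Solving the equation that defines $t_{v,a}$, we see that this field also contains $\theta_{v,i_v,a}$ for $v\in A$. It therefore contains $\sum_{v\in A}d_v(\delta_v-1)$ algebraically independent numbers. Its transcendence degree is at most its number of generators, so
$$\rho(A)+\sum_{v\in A}(\delta_v-1)+\sum_{v\in A}d_v(\delta_v-2)\ \ge\ \sum_{v\in A}d_v(\delta_v-1).$$
That is, $\rho(A)\ge\sum_{v\in A}c_v$.

Rado's theorem [15] states that finitely many finite subsets of a vector space have linearly independent representatives if, for every $m$, the union of any $m$ of them spans a space of dimension at least $m$. We apply it to the family that has $c_v$ copies of $\{t_{v,a}:a\in\mathcal X_v\}$ for each $v\in W(\lambda)$. This gives sets $Y_v\subseteq\mathcal X_v$ of size $c_v$ such that the numbers $t_{v,a}$, for $v\in W(\lambda)$ and $a\in Y_v$, are linearly independent over $\mathbb Q$. Distinct elements of $\prod_{v\in W(\lambda)}Y_v$ then give distinct values of $g_\lambda$. Hence the $g_j$ satisfy (b).

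*Step 2: integer parameters.* Form the matrix with $r$ columns whose rows are the vectors $(g_j(x)-g_j(y))_{j}$, for $x,y\in\mathcal X^n$, and the differences $e_i-e_j$ of unit vectors. It has at most $m:=|\mathcal X^n|^2+r^2$ rows, and its entries are integer polynomials of degree at most one in the parameters. The product of all its minors that are not identically zero has degree at most $\Delta:=r(2m+2)^r$. It is therefore non-zero at some parameter vector $\theta'$ with entries in $\{0,\dots,\Delta\}$. Every set of rows has the same rank at $\theta'$ as at the generic vector $\theta$ of Step 1.

Given $\lambda'\in\mathbb R^r$, let $R$ be the set of rows orthogonal to $\lambda'$ at $\theta'$. No other row lies in the span of $R$ at $\theta'$, and so none does at $\theta$. A real vector space is not a finite union of proper subspaces, so some $\lambda$ is orthogonal at $\theta$ to the rows in $R$ and to no others. Then $W(\lambda)=W(\lambda')$, and $g_\lambda$ at $\theta$ has the same level sets as $g_{\lambda'}$ at $\theta'$. Thus (b) holds at $\theta'$.

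The entries of the matrix are among its minors, so $g_j$ still depends on every variable in $S_j$ at $\theta'$. The gambles $f_j:=|\mathcal X^n|\,(g_j-P_0(g_j))$, evaluated at $\theta'$, satisfy (a)–(c). ∎

We keep these gambles for the rest of the paper, and put $U:=\{f_\lambda:\lambda\in\mathbb R^r\}$. If $f_\lambda=0$, then $W(\lambda)=\emptyset$ by Lemma 1(b), and $\lambda$ is constant because $G$ is connected. So each $u=f_\lambda\in U$ determines $\lambda$ up to an additive constant, and $W(u):=W(\lambda)$ is well defined.

Call a set $W$ of variables *light* if $\prod_{v\in W}c_v<w(\mathbf c)$. We need the following weighted form of the theorem of Seymour and Thomas.

**Lemma 2.** *One can assign to each light set $W$ a connected component $\beta(W)$ of $G-W$, in such a way that $\beta(W')\subseteq\beta(W)$ whenever $W\subseteq W'$ are light.*

*Proof.* By [12], in a graph of treewidth $k'$ such an assignment exists on the sets of at most $k'$ vertices. Take $M>0$ with $M\log(w(\mathbf c)-1)+n<M\log w(\mathbf c)$. Let $G'$ be obtained from $G$ by replacing each $v$ with a clique of $\lceil M\log c_v\rceil$ copies, where copies of adjacent variables are adjacent.

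Given a tree decomposition of $G'$, keep in each bag the variables all of whose copies lie in it. The result is a join tree, because every clique of $G'$ lies in some bag and a non-empty intersection of subtrees is a subtree. Hence some original bag has at least $M\log w(\mathbf c)$ vertices, and the treewidth $k'$ of $G'$ satisfies $k'+1\ge M\log w(\mathbf c)$.

By the choice of $M$, the variables of a light set $W$ have at most $k'$ copies in total. The components left in $G'$ after removing these copies correspond to those of $G-W$. The assignment for $G'$ therefore induces one for $G$. ∎

Let $u=f_\lambda$, with $W(u)$ light. For each $v\in\beta(W(u))$, the vector $\lambda$ is constant on $J_v$. Adjacent variables share a scope, so $\lambda_j$ takes a single value $\lambda_*$ over all the scopes $S_j$ that meet $\beta(W(u))$. We define
$$\ell(u):=\sum_{j=1}^r(\lambda_j-\lambda_*),$$
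which is unchanged if a constant is added to $\lambda$. The key property of $\ell$ is that it is linear on every small table.

**Lemma 3.** *If $|\mathcal B|<w(\mathbf c)$, then $\ell$ is defined and linear on $U\cap\mathcal K_{\mathcal B}$, and $\ell(f_j)=1$ whenever $f_j\in\mathcal K_{\mathcal B}$.*

*Proof.* Let $W$ be the union of the sets $W(u)$ over $u\in U\cap\mathcal K_{\mathcal B}$. For each $v\in W$, the gambles $u$ with $v\notin W(u)$ form a proper subspace of $U\cap\mathcal K_{\mathcal B}$. Hence $W=W(u_0)$ for some $u_0\in U\cap\mathcal K_{\mathcal B}$. Since $u_0$ takes at most $|\mathcal B|$ values, Lemma 1(b) shows that $W$ is light, and so are its subsets.

Choose a scope $S_{j_0}$ that meets $\beta(W)$. By Lemma 2, it meets $\beta(W(u))$ for every $u\in U\cap\mathcal K_{\mathcal B}$. On this space we thus have $\ell(f_\lambda)=\sum_j(\lambda_j-\lambda_{j_0})$, which is linear.

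Finally, $W(f_j)=S_j$, because $\delta_v\ge2$ for all $v$. If $f_j\in\mathcal K_{\mathcal B}$, then $S_j\subseteq W$, so $j\ne j_0$ and $\ell(f_j)=1$. ∎

*Proof of Theorem 1.* Let
$$\mathcal D_j:=\{g\in\mathcal K_j:P_0(g)>0\}\cup\operatorname{posi}\{f_j\}.$$
By Lemma 1(a), each $\mathcal D_j$ is coherent relative to $\mathcal K_j$, and together they incur partial loss. If $S_i\not\subseteq S_j$, then $f_i\notin\mathcal K_j$, and so $\mathcal D_i\cap\mathcal K_j=\{g\in\mathcal K_i\cap\mathcal K_j:P_0(g)>0\}$. This proves the claim on pairwise compatibility.

Now define
$$\mathcal D:=\{g\in\mathcal L:P_0(g)>0\}\ \cup\ \{u\in U:W(u)\text{ light},\ \ell(u)>0\}\ \cup\ \bigcup_j\operatorname{posi}\{f_j\}.$$
This set includes each $\operatorname{posi}(\mathcal D_j\cup\mathcal L^+)$ and does not contain $0$. It is closed under (R1): if $f\in\mathcal D$, $g\ge f$ and $g\ne f$, then $P_0(g)>P_0(f)\ge0$. If $|\mathcal B|<w(\mathbf c)$, Lemma 3 gives
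$$\mathcal D\cap\mathcal K_{\mathcal B}=\{g\in\mathcal K_{\mathcal B}:P_0(g)>0\}\cup\{u\in U\cap\mathcal K_{\mathcal B}:\ell(u)>0\}.$$
This set is closed under posi, because $P_0$ vanishes on $U$ and $\ell$ is linear on $U\cap\mathcal K_{\mathcal B}$. Hence, for $N<w(\mathbf c)$, the set $\mathcal D$ is also closed under (R2), and $\mathcal E_N\subseteq\mathcal D$. The upper bound is Proposition 1. ∎

*Remark 1.* The same proof works when $\mathcal X^n$ is enlarged by finitely many finite-valued variables that lie in no scope, since the gambles in $U$ keep their sets of values. Such additional variables therefore do not help. It follows also that the lower bound for a subfamily of the scopes holds for the whole family: we give the remaining scopes the vacuous assessments $\mathcal L^+\cap\mathcal K_j$.

Since $w$ is monotone, Theorem 1 and Bernoulli's inequality give:

**Corollary 1.** *Assume (A), with $d_v=d$ and $\delta_v\le\delta<d$ for all $v$, and let $k$ be the treewidth of $G$. Then*
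$$\Bigl(1-\frac{(k+1)(\delta-1)}d\Bigr)d^{k+1}\ \le\ (d-\delta+1)^{k+1}\ \le\ N^*\ \le\ d^{k+1}.$$

The theorem also has consequences for structures that do not satisfy (A).

**Corollary 2.**

*(a) For every $\eta>0$ there are structures with arbitrarily many binary variables, and with scopes of size bounded in terms of $\eta$, for which $N^*\ge w(\mathbf d)^{1-\eta}$ and $N^*$ is exponential in the number of variables.*

*(b) If the scopes are the edges of any graph of treewidth $k$, and each variable has $d\ge4$ values, then $N^*\ge(d-2)^{\Omega(k/\operatorname{polylog}k)}$ as $k\to\infty$.*

*Proof.* (a) Take as scopes the edges of a connected 3-regular expander, whose treewidth $k$ is linear in its number of vertices [16]. Let $d=2^b\ge4$ be so large that $d-2\ge d^{1-\eta}$. Corollary 1 gives $N^*\ge(d-2)^{k+1}$. Now split each variable into $b$ binary ones. This changes neither the spaces $\mathcal K_j$ nor $N^*$, and there is still a join tree with tables of size at most $d^{k+1}$.

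(b) By [17], a graph of treewidth $k$ has a topological minor, and hence a subgraph, of maximum degree at most three and treewidth $\Omega(k/\operatorname{polylog}k)$. Take a component of largest treewidth and repeatedly delete vertices of degree one. This preserves the treewidth once it is at least two. The result satisfies (A), and we apply Corollary 1 and Remark 1. ∎

The bound also limits compressed representations. Two gambles with at most $m$ values each are measurable with respect to a common partition with at most $m^2$ blocks. So any derivation of the loss in Theorem 1 by (R1) and positive combinations of two gambles must contain a gamble with at least $\sqrt{w(\mathbf c)}$ distinct values. A decision tree or diagram that stores its values at the leaves needs that many leaves.

## 4 Coherent lower previsions and sure loss

The loss in Theorem 1 depends on gambles on the boundary of the sets $\mathcal D_j$, whose desirability is not recorded by lower previsions. We now perturb it into a sure loss. For $0<\varepsilon\le\min_j\max f_j$, assess that the lower prevision of $f_j$ is at least $\varepsilon$. This corresponds to the non-empty set
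$$\mathcal M_j:=\{P\text{ probability on }\mathcal X^n:P(f_j)\ge\varepsilon\}.$$
These assessments incur sure loss, meaning that $\bigcap_j\mathcal M_j=\emptyset$, because $\sum_jf_j=0$.

For a set $\mathcal M$ of probabilities, let $[\mathcal M]_{\mathcal B}$ be the set of probabilities on $\mathcal X^n$ that agree on $\mathcal K_{\mathcal B}$ with some element of $\mathcal M$. It represents the information that $\mathcal M$ carries about $\mathcal B$. For $|\mathcal B|\le N$, define
$$\mathcal M^0_{\mathcal B}:=\bigcap_{j}[\mathcal M_j]_{\mathcal B},\qquad\mathcal M^{t+1}_{\mathcal B}:=\bigcap_{|\mathcal B'|\le N}[\mathcal M^t_{\mathcal B'}]_{\mathcal B}.$$
In each round, every partition with at most $N$ blocks sends a message to all of them. The loss is *detected in $t$ rounds* if some $\mathcal M^t_{\mathcal B}$ is empty. For $N=w(\mathbf d)$, the argument of Proposition 1 detects it within as many rounds as the join tree has cliques, whatever the value of $\varepsilon$.

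**Theorem 2.** *Assume (A).*

*(a) If $N<w(\mathbf c)$, there is $\gamma>0$, independent of $\varepsilon$, such that for all sufficiently small $\varepsilon$ the sure loss is not detected in $t\le\gamma\log(1/\varepsilon)$ rounds.*

*(b) If $N^2<w(\mathbf c)$, then for all sufficiently small $\varepsilon$ it is never detected. Indeed, $\bigcap_t\mathcal M^t_{\mathcal B}\neq\emptyset$ for every $\mathcal B$ with $|\mathcal B|\le N$.*

Both parts use the following notation. Partitions called $\mathcal B$ or $\mathcal B'$ have at most $N$ blocks. Let $U':=U\oplus\mathbb R$, where $\mathbb R$ stands for the constant gambles, and put $\ell(u+\mu):=\ell(u)$ whenever the latter is defined. An *index* $\sigma$ is either a partition $\mathcal B$ or a number $j\in\{1,\dots,r\}$. Each index has a space $L_\sigma$ and a linear functional $\ell_\sigma$ on $U_\sigma:=L_\sigma\cap U'$:

- $L_{\mathcal B}:=\mathcal K_{\mathcal B}$, and $\ell_{\mathcal B}$ is the restriction of $\ell$;
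- $L_j:=\{\mu+\alpha f_j:\mu,\alpha\in\mathbb R\}$, and $\ell_j(\mu+\alpha f_j):=\alpha$.

By Lemma 3,
$$\ell_{\mathcal B}=\ell_\sigma\text{ on }U_{\mathcal B}\cap U_\sigma,\quad\text{for every partition }\mathcal B\text{ and every index }\sigma.\tag{1}$$

*Proof of Theorem 2(a).* Let $\Phi_\sigma(R)$ be the set of linear functionals $\varphi$ on $\mathcal L$ that extend $\ell_\sigma$ and satisfy $|\varphi(I_{\{x\}})|\le R$ for all $x$. They vanish on constants, so $P_0+\varepsilon\varphi$ is a probability when $\varepsilon R|\mathcal X^n|\le1$.

Suppose that $\varphi$ extends $\ell_{\mathcal B}$. By (1), its restriction to $\mathcal K_{\mathcal B}$ and $\ell_\sigma$ together define a linear functional on $\mathcal K_{\mathcal B}+U_\sigma$. Extending it by zero on a fixed complement gives a functional $\varphi'$ that depends affinely on $\varphi$. There are finitely many indices, so there is a constant $C\ge2$ with two properties: every $\Phi_{\mathcal B}(C)$ is non-empty; and, for $R\ge1$ and any $\sigma$, each $\varphi\in\Phi_{\mathcal B}(R)$ agrees on $\mathcal K_{\mathcal B}$ with some $\varphi'\in\Phi_\sigma(CR)$.

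We claim that
$$R\ge1,\quad\varphi\in\Phi_{\mathcal B}(R),\quad\varepsilon C^{t+1}R|\mathcal X^n|\le1\quad\Longrightarrow\quad P_0+\varepsilon\varphi\in\mathcal M^t_{\mathcal B}.$$
For $t=0$, take $\sigma=j$. Then $P_0+\varepsilon\varphi'$ is a probability that gives $f_j$ the value $\varepsilon$, so $P_0+\varepsilon\varphi\in[\mathcal M_j]_{\mathcal B}$. For $t>0$, take $\sigma=\mathcal B'$. The claim for $t-1$ and $CR$ gives $P_0+\varepsilon\varphi'\in\mathcal M^{t-1}_{\mathcal B'}$, so $P_0+\varepsilon\varphi\in[\mathcal M^{t-1}_{\mathcal B'}]_{\mathcal B}$.

Taking $R=C$, we conclude that no $\mathcal M^t_{\mathcal B}$ is empty while $\varepsilon C^{t+2}|\mathcal X^n|\le1$. ∎

For part (b) we need local models that propagation leaves unchanged. In view of Proposition 2(a), we look for imprecise ones, and so we extend $\ell$ to concave functionals.

**Lemma 4.** *If $N^2<w(\mathbf c)$, there are concave, positively homogeneous, Lipschitz functionals $\Theta_{\mathcal B}$ on $\mathcal K_{\mathcal B}$, for $|\mathcal B|\le N$, such that $\Theta_{\mathcal B}$ extends $\ell_{\mathcal B}$ and any two of them agree on their common domain.*

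*Proof.* Let $\pi:\mathcal L\to Q:=\mathcal L/U'$ be the quotient map, and put $Q_{\mathcal B}:=\pi(\mathcal K_{\mathcal B})$. Choose a complete simplicial fan in $Q$ in which every $Q_{\mathcal B}$ is a union of cones. To obtain one, take finitely many hyperplanes such that $\{0\}$ and each proper $Q_{\mathcal B}$ are intersections of some of them, and triangulate the resulting fan.

Fix a generator $e$ of each ray of the fan. Every $z\in Q$ has a unique expression $z=\sum_ez_e\,e$ in which $z_e>0$ for the generators of the smallest cone containing $z$, and $z_e=0$ for the others. The functions $z\mapsto z_e$ are continuous, and linear on each cone. If $z\in Q_{\mathcal B}$ and $z_e>0$, then $e\in Q_{\mathcal B}$.

*Step 1: agreement.* For each generator $e$ that lies in some $Q_{\mathcal B}$, fix one gamble $q_e$ with $\pi q_e=e$ that takes at most $N$ values. Given $\mathcal B$, choose a linear map $s:Q_{\mathcal B}\to\mathcal K_{\mathcal B}$ such that $\pi s$ is the identity, and define on $\mathcal K_{\mathcal B}$
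$$\Psi_{\mathcal B}(g):=\ell(g-s\pi g)+\sum_{e\in Q_{\mathcal B}}(\pi g)_e\,\ell(se-q_e).\tag{2}$$
All the arguments of $\ell$ lie in $U'$. For each $e$, the partition $\mathcal B$ and the level sets of $q_e$ have a common refinement with at most $N^2<w(\mathbf c)$ blocks. By Lemma 3 applied to this refinement, $\ell(se-q_e)$ is defined, and any other choice $s'$ satisfies
$$\ell(s'e-q_e)-\ell(se-q_e)=\ell((s'-s)e).$$
Replacing $s$ by $s'$ therefore changes (2) by
$$-\ell((s'-s)\pi g)+\sum_{e\in Q_{\mathcal B}}(\pi g)_e\,\ell((s'-s)e),$$
which is zero because $\ell$ is linear on $U_{\mathcal B}$. So $\Psi_{\mathcal B}$ does not depend on $s$.

If $\mathcal K_{\mathcal B'}\subseteq\mathcal K_{\mathcal B}$, a choice of $s$ for $\mathcal B'$ extends to one for $\mathcal B$, and hence $\Psi_{\mathcal B}$ extends $\Psi_{\mathcal B'}$. In general, $\mathcal K_{\mathcal B}\cap\mathcal K_{\mathcal B'}$ is the space of the finest common coarsening of $\mathcal B$ and $\mathcal B'$, which has at most $N$ blocks. Thus $\Psi_{\mathcal B}$ and $\Psi_{\mathcal B'}$ agree on their common domain. For $g\in U_{\mathcal B}$ we have $\pi g=0$, and so $\Psi_{\mathcal B}(g)=\ell(g)$.

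*Step 2: concavity.* The first term of (2) is linear in $g$. The second is $\psi_{\mathcal B}(\pi g)$, for a continuous function $\psi_{\mathcal B}$ on $Q$ that is linear on each cone. Let $H_1,\dots,H_p$ be the distinct hyperplanes spanned by the cones of codimension one. Write $H_i=\ker\xi_i$ for linear forms $\xi_i$, and put $\nu(z):=\sum_i|\xi_i(z)|$.

We claim that $\psi_{\mathcal B}-M\nu$ is concave for large $M$. By continuity, it suffices to check this on lines that lie in no $H_i$ and cross these hyperplanes one at a time. Let $y$ be the direction of such a line. At a crossing of $H_i$, the two linear pieces of $\psi_{\mathcal B}$ agree on $H_i$, so they differ by $\alpha\xi_i$, where $\alpha$ ranges over a finite set. The slope of $\psi_{\mathcal B}$ increases there by at most $|\alpha\,\xi_i(y)|$, while that of $-M\nu$ decreases by $2M|\xi_i(y)|$. This proves the claim.

Take one $M$ that works for all $\mathcal B$, and let $\Theta_{\mathcal B}(g):=\Psi_{\mathcal B}(g)-M\nu(\pi g)$. The subtracted term is the same for all partitions and vanishes on $U'$, so the properties from Step 1 are preserved. The functional is continuous and linear on each of finitely many cones, hence positively homogeneous and Lipschitz. ∎

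*Proof of Theorem 2(b).* Put $\Theta_j:=\ell_j$ on $L_j$. By (1) and Lemma 4, $\Theta_{\mathcal B}$ and $\Theta_\sigma$ agree on $I:=L_{\mathcal B}\cap L_\sigma$, for every partition $\mathcal B$ and index $\sigma$.

Write $L_{\mathcal B}=I\oplus V$ and $L_\sigma=I\oplus V'$. Decompose $g\in L_{\mathcal B}$ and $g'\in L_\sigma$ accordingly, as $g=h+a$ and $g'=h'+a'$. The sum $I\oplus V\oplus V'$ is direct, so the norms of $h-h'$, $a$ and $a'$ are at most a constant times the norm $P_0(|g-g'|)$. Comparing the values of the functionals at $g,h,h',g'$ in turn, we find a constant $C'>0$ such that
$$|\Theta_{\mathcal B}(g)-\Theta_\sigma(g')|\le C'\,P_0(|g-g'|)$$
for all $\mathcal B,\sigma,g,g'$. Let $\varepsilon\le1/C'$, and put $\underline P_\sigma:=P_0+\varepsilon\Theta_\sigma$ on $L_\sigma$. Then
$$g\in\mathcal K_{\mathcal B},\quad g'\in L_\sigma,\quad g\ge g'\quad\Longrightarrow\quad\underline P_{\mathcal B}(g)\ge\underline P_\sigma(g').\tag{3}$$
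With $g'=\min g$ we get $\underline P_{\mathcal B}(g)\ge\min g$, so $\underline P_{\mathcal B}$ is a coherent lower prevision. Let $\mathcal M^*_{\mathcal B}$ be the non-empty set of probabilities on $\mathcal X^n$ that dominate it on $\mathcal K_{\mathcal B}$.

Take $g\in\mathcal K_{\mathcal B}$. The minimum of $P(g)$ over $\mathcal M^*_{\mathcal B'}$ is $\underline P_{\mathcal B'}(g')$, where $g'$ takes on each block of $\mathcal B'$ the minimum of $g$ on that block. By linear programming duality, the minimum of $P(g)$ over $\mathcal M_j$ is $\mu+\alpha\varepsilon=\underline P_j(\mu+\alpha f_j)$, for some $\mu$ and some $\alpha\ge0$ with $\mu+\alpha f_j\le g$. By (3), both minima are at most $\underline P_{\mathcal B}(g)$. The separation theorem, applied to the restrictions of these sets to $\mathcal K_{\mathcal B}$, then gives
$$\mathcal M^*_{\mathcal B}\subseteq[\mathcal M_j]_{\mathcal B}\quad\text{and}\quad\mathcal M^*_{\mathcal B}\subseteq[\mathcal M^*_{\mathcal B'}]_{\mathcal B}$$
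for all $j$ and $\mathcal B'$. By induction, $\mathcal M^*_{\mathcal B}\subseteq\mathcal M^t_{\mathcal B}$ for every $t$. ∎

For these assessments, the hypothesis of (b) cannot be replaced by that of (a):

*Example 2.* On the scopes of Example 1, with $d\ge4$, the gambles of Lemma 1 have the form given there. The assessments say that $P(h_1)\ge P(h_2)+\varepsilon$, $P(h_2)\ge P(h_3)+\varepsilon$ and $P(h_3)\ge P(h_1)+\varepsilon$. Each pass of messages around the three scopes raises the lower prevision of $h_1$ by at least $3\varepsilon$. The sure loss is therefore detected after $O(1/\varepsilon)$ rounds, with tables of size $d^2<(d-1)^3=w(\mathbf c)$. The partial loss of Theorem 1 is never detected with such tables. ♦

## 5 Conclusions

Under (A), the table size needed to detect every partial loss by local propagation lies between $w(\mathbf c)$ and the size $w(\mathbf d)$ attained by the procedure of [3] on an optimal join tree. In the worst case, arbitrary partitions and unlimited messages are worth at most as much as removing $\delta_v-1$ values from each variable $v$. Proposition 2 shows that neither precise local models nor contradictory supports could have established this.

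The results concern local propagation, and are not lower bounds on the running time of arbitrary algorithms. Our gambles are sums of one-variable terms, and a linear program written in those terms finds the loss in polynomial time. The assessments are unconditional, so the bounds apply to any method for the general conditional problem, but they do not determine the cost of each particular conditional template.

Two questions remain open. One is the value of $N^*$ when variables occur in at least as many scopes as they have values, for which Corollary 2 gives only partial answers. The other is whether, for coherent lower previsions and an unlimited number of rounds, other assessments can close the gap between $\sqrt{w(\mathbf c)}$ and $w(\mathbf d)$.

## References

1. Vorob'ev, N.N.: Consistent families of measures and their extensions. Theory of Probability and Its Applications **7** (1962) 147–163
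2. Beeri, C., Fagin, R., Maier, D., Yannakakis, M.: On the desirability of acyclic database schemes. Journal of the ACM **30** (1983) 479–513
3. Miranda, E., Zaffalon, M.: Compatibility, coherence and the RIP. In: Uncertainty Modelling in Data Science (SMPS 2018), Springer
4. Miranda, E., Zaffalon, M.: Compatibility, desirability, and the running intersection property. Artificial Intelligence **283** (2020) 103274
5. Jensen, F.V., Jensen, F.: Optimal junction trees. In: Proceedings of UAI (1994) 360–366
6. Atserias, A., Bulatov, A., Dalmau, V.: On the power of $k$-consistency. In: Proceedings of ICALP, Springer (2007) 279–290
7. Greco, G., Scarcello, F.: Tree projections and structural decomposition methods: the power of local consistency and larger islands of tractability. arXiv:1205.3321
8. Shafer, G., Shenoy, P.P., Mellouli, K.: Propagating belief functions in qualitative Markov trees. International Journal of Approximate Reasoning **1** (1987) 349–400
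9. Kohlas, J., Casanova, A., Zaffalon, M.: Information algebras of coherent sets of gambles in general possibility spaces. In: Proceedings of ISIPTA (2021). arXiv:2105.12037
10. Komarath, B., Pandey, A., Rahul, C.S.: Graph homomorphism polynomials: algorithms and complexity. arXiv:2011.04778
11. Tseitin, G.S.: On the complexity of derivation in propositional calculus. In: Studies in Constructive Mathematics and Mathematical Logic, Part II (1968) 115–125
12. Seymour, P.D., Thomas, R.: Graph searching and a min-max theorem for tree-width. Journal of Combinatorial Theory, Series B **58** (1993) 22–33
13. Part, F., Tzameret, I.: Resolution with counting: dag-like lower bounds and different moduli. Computational Complexity **30** (2021)
14. Walley, P.: Statistical Reasoning with Imprecise Probabilities. Chapman and Hall, London (1991)
15. Rado, R.: A theorem on independence relations. Quarterly Journal of Mathematics **13** (1942) 83–89
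16. Grohe, M., Marx, D.: On tree width, bramble size, and expansion. Journal of Combinatorial Theory, Series B **99** (2009) 218–228
17. Chekuri, C., Chuzhoy, J.: Degree-3 treewidth sparsifiers. In: Proceedings of SODA (2015) 242–255
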